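\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adapt}{adapt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Approximation Thresholds for Min-max-min Robust Optimization and K-Adaptability under Objective Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the min-max-min robust problem and the $k$-adaptability problem can be approximated, given only that the underlying deterministic binary problem can be solved. The costs range over an arbitrary polytope in $\R^n_+$, which may be given by an oracle. For every fixed number $k$ of solutions, the best possible factor for the min-max-min problem is $\sqrt{n/k}$, including the leading constant: we give an oracle-polynomial algorithm with factor $(1+\eps)\sqrt{n/k}$ and prove that the factor $(1-\eps)\sqrt{n/k}$ is NP-hard, even if the deterministic problem is polynomially solvable. If $k$ grows with $n$, we obtain the factor $\min\{1+\sqrt n,n/k\}$, which is optimal up to $n^\eps$. Thus the exponent of approximability stays at $1/2$ until $k$ reaches $\sqrt n$ and decreases afterwards. With first-stage decisions the dependence on $k$ is reversed. The best possible factor for $k$-adaptability is $\sqrt{nk}$, again including the leading constant, for all $k\le n^{1-\delta}$. None of the guarantees depends on the range of the costs or on the cardinality of the solutions.

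\vspace{0.1cm}
\noindent\textit{Robust Optimization, Min-max-min, K-adaptability, Approximation, Hardness}
\end{abstract}

\section{Introduction}
A planner who faces uncertain costs can often prepare a few alternative plans and use the cheapest one once the costs are known. Consider a deterministic problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in X}c^\top x
\end{equation}
with $X\subseteq\{0,1\}^n$, whose cost vector lies in a convex set $U\subseteq\R^n_+$. The \textit{min-max-min robust problem} of Buchheim and Kurtz \cite{BK} asks for $k$ solutions such that the cheapest of them is as good as possible in the worst case. For $k=1$ this is the classical min-max problem. If the $k$ plans have to share a first-stage decision, we obtain the \textit{$k$-adaptability problem} \cite{BC,HKW}, a standard approach to two-stage robust optimization with integer recourse.

The min-max-min problem is NP-hard for each fixed $k$, but for $k\ge n$ it can be solved with polynomially many calls to a solver for \eqref{eq:P} \cite{BK}. For small $k$, much of the literature develops exact methods for budgeted uncertainty; see \cite{CGKP,CG,TG}. The decision versions of $k$-adaptability were recently classified in \cite{PKGH}, where it is also shown that their hardness is monotone in $k$.

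Kurtz \cite{Kurtz} asked which guarantee a solver for \eqref{eq:P} yields for an arbitrary $k$, and how the complexity changes between $k=1$ and $k=n$. He solves the problem for $k=n$, keeps the $k$ solutions of largest weight, and proves the approximation factor
\[
1+\tilde M(n)\frac{n-k}{k+1}.
\]
Here $\tilde M(n)\ge1$ is the ratio of the largest to the smallest cost, multiplied by the ratio of the largest to the smallest cardinality of a solution. His guarantee for $k$-adaptability contains a further cost ratio. He concludes that the min-max-min problem, and in part also $k$-adaptability, becomes easier as $k$ grows. Additive bounds for non-linear objectives followed in \cite{Kurtz2}. These analyses compare $k$ solutions with the fully adaptive optimum. Such a comparison cannot give a general factor below $n/k$, since this is the true gap for the unit vectors \cite[Example 4]{Kurtz2}. To our knowledge, no matching hardness of approximation was known for any of these guarantees.

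More is known for $k=1$. Guarantees based on a representative scenario are given in \cite{Goerigk}, and for two-stage problems in \cite{GKZ}. Elbassioni \cite{Elbassioni} obtains square-root factors for classes of polyhedral and ellipsoidal sets, most of which depend on a width parameter. A factor of order $\sqrt n$ also follows from the ellipsoidal approximation technique of Goemans et al.\ \cite{GHIM}, so we do not regard our upper bound for $k=1$ as new. Lower bounds in oracle models were proved by Buchheim \cite{Buchheim} for min-max problems, and by Svitkina and Fleischer \cite{SF} for constrained submodular minimization.

\paragraph*{Contributions}
Let $\eps,\delta>0$ be constants. All of our algorithms are deterministic and oracle-polynomial. All NP-hardness results hold for explicitly given uncertainty sets and polynomially solvable deterministic problems.
\begin{itemize}
\item For fixed $k$ we approximate the min-max-min problem within $(1+\eps)\sqrt{n/k}$, and we show that $(1-\eps)\sqrt{n/k}$ is NP-hard (Theorems \ref{thm:fixed} and \ref{thm:hardA}). In particular, the threshold of the classical min-max problem is $\sqrt n$.
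\item For arbitrary $k$ we achieve the factor $\min\{1+\sqrt n,n/k\}$. Improving it by $n^\eps$ is NP-hard, and in the oracle model it cannot be improved by more than $O(\sqrt{\log n})$ (Theorems \ref{thm:all} and \ref{thm:hardB}, Proposition \ref{prop:oracle}).
\item If $U$ is the convex hull of $n^{O(1)}$ given scenarios, the threshold is $\Theta(\sqrt{n/k})$ for all $k\le n^{1-\delta}$ (Theorem \ref{thm:hardA} and Proposition \ref{prop:vertices}).
\item We approximate $k$-adaptability within $(1+\eps)\sqrt{nk}$, and we show that $(1-\eps)\sqrt{nk}$ is NP-hard for all $k\le n^{1-\delta}$ (Theorems \ref{thm:adapt} and \ref{thm:hardadapt}). In the worst case, additional policies therefore make this problem harder to approximate.
\end{itemize}
Section \ref{sec:prelim} defines the problems and the computational model. Section \ref{sec:mmm} treats the min-max-min problem and Section \ref{sec:adapt} treats $k$-adaptability. Section \ref{sec:conclusion} discusses limitations and open questions.

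\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $e_j$ for a unit vector, $\1$ for the all-ones vector and $a^+=\max\{a,0\}$. Binary vectors are identified with their supports, and $c(A)=\sum_{j\in A}c_j$ for $A\subseteq[n]$. The symbol $\log$ denotes the binary logarithm. For $y\in\R^n_+$ and $x\in\{0,1\}^n$ let
\[
f(y):=\max_{c\in U}c^\top y,\qquad \bar c_j:=f(e_j),\qquad w(x):=\max_{j\in x}\bar c_j,
\]
with $w(0)=0$. The function $f$ is monotone, subadditive and positively homogeneous, and $w(x)\le f(x)$.

\subsection{Min-max-min robust optimization}
For $k\in[n]$ the problem is
\begin{equation}\label{eq:M}\tag{M$^3(k)$}
\opt(k):=\min_{x^1,\dots,x^k\in X}\val(x^1,\dots,x^k),\qquad \val(x^1,\dots,x^k):=\max_{c\in U}\min_{i\in[k]}c^\top x^i .
\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:minimax}
\val(x^1,\dots,x^k)=\min\{f(y): y\in\conv(x^1,\dots,x^k)\}.
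\end{equation}
An algorithm has \textit{factor} $\rho$ if it always returns $k$ solutions of value at most $\rho\opt(k)$.

The set $X$ is given by an oracle which solves \eqref{eq:P} for any $c\ge0$. The set $U\subseteq\R^n_+$ is a rational polytope, given by a linear optimization oracle and a bound on the encoding length of its vertices. It may have exponentially many vertices and facets. We assume polyhedrality only in order to solve auxiliary problems exactly; all estimates hold for any compact convex $U\subseteq \R^n_+$.

We use three known facts. Optimization and separation are polynomially equivalent for rational polyhedra of known encoding length \cite{GLS}. A Carath\'eodory decomposition of a point of such a polyhedron can be computed in oracle-polynomial time \cite{GLS}. Finally, (M$^3(n)$) is solvable in oracle-polynomial time, and $\opt(n)=\min_{y\in\conv(X)}f(y)$ \cite{BK}.

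In the algorithms we may assume $\bar c_j>0$ for all $j$, since the other coordinates can be projected out. We may also assume $0\notin X$, and that $X$ is closed under taking supersets. Adding supersets does not change $\opt(k)$, and one oracle call with costs $\1-x$ finds an original solution inside a superset $x$. After this step we can minimize costs of arbitrary sign over $X$: replace the negative costs by zero and add their coordinates to the answer.

\subsection{Two-stage robust optimization and $k$-adaptability}
Here $X$ is the set of first-stage decisions, $d^\top x\ge0$ is the cost of $x\in X$, and $\emptyset\ne Y(x)\subseteq\{0,1\}^n$ is its set of policies. The $k$-adaptability problem is
\begin{equation}\label{eq:A}\tag{k-adapt}
\adapt(k):=\min_{x\in X,\ y^1,\dots,y^k\in Y(x)}d^\top x+\val(y^1,\dots,y^k).
\end{equation}
The oracle now solves the deterministic problem
\begin{equation}\label{eq:P2}\tag{P2}
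\min_{x\in X,\ y\in Y(x)}d^\top x+c^\top y
\end{equation}
for any $c\ge0$. Applying the last fact above to each $Y(x)$ shows that $\adapt(n)$ equals the optimal value of the two-stage robust problem $\min_{x\in X}\max_{c\in U}\min_{y\in Y(x)}d^\top x+c^\top y$.

For both problems we call a family of instances \textit{nominally easy} if each instance has a description of length $n^{O(1)}$, this description lists the vertices or the inequalities of $U$, and one polynomial algorithm solves the deterministic problem for all instances and all non-negative costs. In hardness statements, $k=k(n)$ is any function computable in time $n^{O(1)}$.

\section{Approximation thresholds for min-max-min robust optimization}\label{sec:mmm}
This section addresses two questions.
\begin{enumerate}[RQ1.]
\item What is the best approximation factor for \eqref{eq:M} if $k$ is fixed?
\item How does this factor change as $k$ grows from $1$ to $n$?
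\end{enumerate}
We begin with two lemmas which are also needed in Section \ref{sec:adapt}. For $\eps\in(0,1]$ put $n_\eps:=(1+\eps)n$. The first lemma provides a scenario which nearly maximizes $\prod_jc_j$ over $U$. Inequality \eqref{eq:fair} is the familiar condition of proportional fairness \cite{Kelly}. The proof is in the Appendix.

\begin{lemma}\label{lem:scenario}
In time polynomial in the input and $1/\eps$ we can compute $\hat c\in U$ with $\hat c>0$ and
\begin{equation}\label{eq:fair}
\sum_{j\in[n]}c_j/\hat c_j\le n_\eps\qquad\text{for all }c\in U .
\end{equation}
Every binary vector $x$ then satisfies $f(x)^2\le n_\eps\,w(x)\,\hat c^\top x$.
\end{lemma}

The second lemma extracts one solution from an optimal $k$-tuple. It lets us compare with $\opt(k)$ instead of $\opt(n)$.

\begin{lemma}\label{lem:one}
Let $x^1,\dots,x^k$ be binary vectors with $F=\val(x^1,\dots,x^k)$, and let $\hat c\in U$. Then some $i\in[k]$ satisfies
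\[
f(x^i)\le2kF\qquad\text{and}\qquad f(x^i)\,\hat c^\top x^i\le kF^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:minimax} there are convex weights $\lambda$ with $f(\sum_i\lambda_ix^i)=F$. Hence $\lambda_if(x^i)\le F$ for all $i$, and $\sum_i\lambda_i\hat c^\top x^i\le F$. The set $I=\{i:\lambda_i>1/(2k)\}$ is not empty, and it suffices to find $i\in I$ with $\hat c^\top x^i\le kF\lambda_i$. The term $2\lambda_i/k-1/k^2$ is at most $\lambda_i^2$, and it is non-positive for $i\notin I$. If there were no such $i$, we would get the contradiction
\[
\sum_{i\in[k]}\lambda_i\hat c^\top x^i>kF\sum_{i\in I}\lambda_i^2\ge kF\sum_{i\in[k]}\Big(\frac{2\lambda_i}{k}-\frac1{k^2}\Big)=F .\qedhere
\]
\end{proof}

\subsection{A fixed number of solutions}
\paragraph*{Approximation guarantee}
After scaling, the two lemmas will lead to the following situation. We are given an integer $\nu\ge\sqrt n$, an integer $N\in[\nu^2]$ and a vector $u>0$. With $g(x):=\sum_jx_j/u_j$, we know that
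\begin{equation}\label{eq:promise}
f(u)\le1,\qquad\text{and some }x^*\in X\text{ satisfies }f(x^*)\le1\text{ and }g(x^*)\le N .
\end{equation}
A single solution of value at most $\sqrt N$ is easy to find. Our aim is to find $k$ solutions of value roughly $\sqrt N/k$.

Algorithm \ref{alg:fixed} decomposes a fractional point $\bar x$ into solutions and tries all $k$-tuples of them. Suppose that every tuple is expensive. If each member of a tuple contains a different element of $x^*$, then the worst-case scenario of this tuple has total cost at most $1$ on these $k$ elements, and so at most $1/k$ on an average one. We turn this observation into a polynomial list of inequalities. All of them cut off $\bar x$, and at least one is valid for $x^*$. The algorithm branches over this list. An energy increment argument, of the type used for weak regularity \cite{FK}, bounds the depth by a constant.

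For a rational accuracy $\eta\in(0,1)$ define
\begin{gather*}
\tau:=\frac{2}{\eta\nu},\qquad \Phi(x):=\sum_{j\in[n]}\big((\tau-x_j)^+\big)^2,\\
K_0:=\{x\in\conv(X): f(x)\le1,\ g(x)\le N,\ x_j=0\text{ whenever }\bar c_j>1\}.
\end{gather*}
By \eqref{eq:promise} we have $x^*\in K_0$.

\begin{algorithm}[ht]
\caption{Branching algorithm for fixed $k$}\label{alg:fixed}
\textbf{Input:} $X,U,k,\eta,\nu,N,u$.\\
Start with $K=K_0$ at depth $0$. Process every non-empty node $K$ of depth at most $\lceil16\eta^{-12}\rceil$ by Steps 1--5.
\begin{algorithmic}[1]
\State Compute a minimizer $\bar x$ of $\Phi$ over $K$. Write it as a convex combination $\bar x=\sum_D\lambda_DD$ of at most $n+1$ solutions $D\in X$ with $\lambda_D>0$.
\State Let $\mathcal D$ contain those of these solutions with $g(D)\le N+\eta^2\nu^2$, and let
\[
J:=\Big\{j\in[n]:\ 0<\bar x_j\le\tfrac1{\eta\nu},\ \ \tfrac\eta\nu\le u_j\le\tfrac1{\eta\nu}\Big\}.
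\]
\State For every multiset of $k$ members of $\mathcal D$, compute its value and fix one scenario which attains it.
\State For every multiset $S$ of $k-1$ members of $\mathcal D$ and every $D\in\mathcal D$, let $c$ be the scenario fixed for the multiset $S+D$, and put
\[
P(S,D):=(D\cap J)\setminus\bigcup_{D'\in S}D',\qquad
\psi_S(j,D):=\sum_{l\in P(S,D)}c_lu_l+\begin{cases}c_j&j\in P(S,D),\\0&\text{otherwise.}\end{cases}
\]
\State For every such $S$ create the child $K\cap\{x:(t^S)^\top x\le0\}$, where $t^S_j:=0$ for $j\notin J$ and
\[
t^S_j:=\frac1{u_j\bar x_j}\sum_{D\in\mathcal D:\,j\in D}\lambda_D\Big(\psi_S(j,D)-\frac2k\Big)\qquad\text{for }j\in J .
\]
\State \textbf{Return:} the best $k$-tuple found in Step 3 over all nodes.
\end{algorithmic}
\end{algorithm}

We record some bounds which hold at every node. Since $g(\bar x)\le N\le\nu^2$, Markov's inequality gives
\begin{equation}\label{eq:mass}
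\sum_{D\in\mathcal D}\lambda_D\ge1-\frac{N}{N+\eta^2\nu^2}\ge\frac{\eta^2}2 .
\end{equation}
If $j\in D\in\mathcal D$, then $\bar x_j>0$, and hence $c_j\le1$ for all $c\in U$. Together with $f(u)\le1$ this gives $0\le\psi_S\le2$, and therefore
\begin{equation}\label{eq:tbound}
|t^S_j|\le2\nu/\eta\qquad\text{for all }j .
\end{equation}

\begin{lemma}\label{lem:valid}
At every node there is a multiset $S$ with $(t^S)^\top x^*\le0$.
\end{lemma}
\begin{proof}
Give each pair $(j,D)$ with $D\in\mathcal D$ and $j\in D\cap J$ the weight $x^*_j\lambda_D/(u_j\bar x_j)$, and let $Z$ be the total weight. If $Z=0$, then $(t^S)^\top x^*=0$ for all $S$. Otherwise draw $k$ independent pairs $(j_1,D_1),\dots,(j_k,D_k)$ with probabilities proportional to the weights. Let $S_i$ be the multiset of the $D_{i'}$ with $i'\ne i$.

All $k$ terms $\psi_{S_i}(j_i,D_i)$ use the same scenario $c$. The sets $P(S_i,D_i)$ are pairwise disjoint. In particular, those $j_i$ which lie in $P(S_i,D_i)$ are distinct elements of $x^*$. Hence
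\[
\sum_{i\in[k]}\psi_{S_i}(j_i,D_i)\le c^\top u+c^\top x^*\le2 .
\]
The $k$ terms have the same distribution, so $\E\,\psi_{S_k}(j_k,D_k)\le2/k$. Since $(j_k,D_k)$ is independent of $S_k$, we obtain
\[
\E\big[(t^{S_k})^\top x^*\big]=Z\Big(\E\,\psi_{S_k}(j_k,D_k)-\frac2k\Big)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:violated}
Let $\nu\ge8k\eta^{-6}$. If every $k$-tuple examined at a node has value above $\sqrt N/k+6\eta\nu$, then $(t^S)^\top\bar x\ge\eta^4\nu^2$ for every $S$.
\end{lemma}
\begin{proof}
Fix $S$ and $D\in\mathcal D$. Let $c$ be the scenario of $S+D$ and let $P=P(S,D)$. By assumption, $c(D)>\sqrt N/k+6\eta\nu$.

There are three types of coordinates in $D\setminus J$. Those with $\bar x_j>1/(\eta\nu)$ have total cost at most $\eta\nu\,c^\top\bar x\le\eta\nu$. Those with $u_j>1/(\eta\nu)$ have total cost at most $\eta\nu\,c^\top u\le\eta\nu$. The number of those with $u_j<\eta/\nu$ is at most $g(D)\eta/\nu\le2\eta\nu$, and each costs at most $1$. Thus
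\begin{equation}\label{eq:DJ}
c(D\cap J)\ge\sqrt N/k+2\eta\nu .
\end{equation}
Put $g_D:=g(D\cap J)$. By the Cauchy--Schwarz inequality, $c(D\cap J)^2\le(c^\top u)\sum_{j\in D\cap J}c_j/u_j\le g_D$. With \eqref{eq:DJ} and the definition of $\mathcal D$ this gives
\begin{equation}\label{eq:gD}
2\eta\nu\le\sqrt{g_D}\le\sqrt N+\eta\nu\le2\nu .
\end{equation}
Let $o_D:=|(D\cap J)\setminus P|$. From \eqref{eq:DJ} and \eqref{eq:gD} we get $c(P)\ge\sqrt{g_D}/k+\eta\nu-o_D$.

Now put $a_D:=\sum_{j\in P}c_ju_j$ and $b_D:=\sum_{j\in P}c_j/u_j$. Then $a_Db_D\ge c(P)^2$, and the inequality of arithmetic and geometric means yields
\[
g_Da_D+b_D-\frac{2g_D}k\ \ge\ 2\sqrt{g_D}\Big(c(P)-\frac{\sqrt{g_D}}k\Big)\ \ge\ 4\eta^2\nu^2-4\nu\,o_D .
\]
By the definition of $t^S$,
\[
(t^S)^\top\bar x=\sum_{D\in\mathcal D}\lambda_D\Big(g_Da_D+b_D-\frac{2g_D}k\Big).
\]
It remains to bound the overlaps. Each $D'\in S$ has $|D'\cap J|\le g(D')/(\eta\nu)\le2\nu/\eta$, so
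\[
\sum_{D\in\mathcal D}\lambda_Do_D\le\sum_{D'\in S}\ \sum_{j\in D'\cap J}\bar x_j\le\frac{2k}{\eta^2}.
\]
Using \eqref{eq:mass}, we conclude that $(t^S)^\top\bar x\ge2\eta^4\nu^2-8k\nu/\eta^2\ge\eta^4\nu^2$.
\end{proof}

\begin{proposition}\label{prop:branch}
For fixed $k$ and $\eta$, Algorithm \ref{alg:fixed} is oracle-polynomial. If \eqref{eq:promise} holds and $\nu\ge8k\eta^{-6}$, it returns $k$ solutions of value at most $\sqrt N/k+6\eta\nu$.
\end{proposition}
\begin{proof}
Every node $K$ is a rational polytope with a separation oracle. Step 1 is the convex quadratic program $\min\{\|s\|_2^2: s\ge\tau\1-x,\ x\in K\}$. Its optimal $s$ is unique and has polynomial encoding length. It can therefore be found by the ellipsoid method and rounding \cite{GLS}, and $\bar x$ is then obtained from a linear program. Step 3 consists of linear programs. The tree has constant depth, and each node has at most $(n+1)^{k-1}$ children. Hence its size and all encoding lengths are polynomial.

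Suppose that no tuple of the claimed value is found. Consider a node $K$ and a point $x$ in one of its children, and put $\Delta=x-\bar x$. Lemma \ref{lem:violated} and \eqref{eq:tbound} give
\[
\sum_{j\in J}|\Delta_j|\ge\eta^5\nu/2 .
\]
Since $\bar x$ minimizes the differentiable convex function $\Phi$ over $K$, we have $\nabla\Phi(\bar x)^\top\Delta\ge0$. So $\Phi(x)-\Phi(\bar x)$ is at least $\Phi(x)-\Phi(\bar x)-\nabla\Phi(\bar x)^\top\Delta$, which is a sum of non-negative terms, one for each coordinate.

For $j\in J$ let $s_j=\tau-\bar x_j\ge\tau/2$. The term of $j$ equals $\Delta_j^2$ if $\Delta_j\le s_j$, and $2s_j\Delta_j-s_j^2$ otherwise. In both cases it is at least $2\sigma|\Delta_j|-\sigma^2$, where $\sigma:=\eta^5/(2\nu)\le s_j$. Therefore
\[
\Phi(x)-\Phi(\bar x)\ge\sigma\eta^5\nu-\nu^2\sigma^2=\eta^{10}/4 .
\]
By Lemma \ref{lem:valid}, every processed node which contains $x^*$ has a child which contains $x^*$. Following such children for $\lceil16\eta^{-12}\rceil+1$ steps gives $\Phi(x^*)>4/\eta^2$. This contradicts $\Phi(x^*)\le n\tau^2\le4/\eta^2$.
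\end{proof}

\begin{theorem}\label{thm:fixed}
For every fixed $k\in\N$ and $\eps>0$, Problem \eqref{eq:M} can be approximated within $(1+\eps)\sqrt{n/k}$ in oracle-polynomial time.
\end{theorem}
\begin{proof}
Assume that $\eps\le1$ is rational, and put $\eta=\eps/(100k^2)$ and $\nu=\lceil\sqrt{n_\eps}\rceil$. If $n$ is below a constant depending on $k$ and $\eps$, we solve the problem by enumeration. So let $n$ be large; in particular, $8k\eta^{-6}\le\nu\le2\sqrt n$.

Compute $\hat c$ by Lemma \ref{lem:scenario}, and let $x^*$ be the solution which Lemma \ref{lem:one} extracts from an optimal tuple. Since $\min_j\bar c_j\le f(x^*)\le\sum_j\bar c_j$, a geometric grid of polynomial size contains a number $W$ with $f(x^*)\le W\le(1+\eps)f(x^*)$. Put $u_j=W/(n_\eps\hat c_j)$. Then $f(u)\le W$ by \eqref{eq:fair}, and
\[
g(x^*)=n_\eps\hat c^\top x^*/W\le\nu^2 .
\]
Hence \eqref{eq:promise} holds for the scaled set $U/W$ and $N=\lceil g(x^*)\rceil$.

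We run Algorithm \ref{alg:fixed} for all grid values $W$ and all $N\in[\nu^2]$, and keep the best output. By Proposition \ref{prop:branch} and Lemma \ref{lem:one}, its value is at most
\begin{align*}
W\Big(\frac{\sqrt N}k+6\eta\nu\Big)&\le\frac{\sqrt{n_\eps W\hat c^\top x^*}}{k}+W(1+12\eta\sqrt n)\\
&\le\Big((1+\eps)\sqrt{n/k}+4k+48k\eta\sqrt n\Big)\opt(k).
\end{align*}
For large $n$ this is at most $(1+2\eps)\sqrt{n/k}\,\opt(k)$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\paragraph*{Complexity}
A matching lower bound needs a set $X$ over which linear optimization is easy, while good robust solutions are hard to find. We use two types of solutions. \textit{Decoys} are explicit and have a poor robust value. \textit{Hidden solutions} encode the satisfying assignments of a formula. Whenever a hidden solution is cheaper than all decoys, the cost vector will carry enough information to decode it. The idea of hiding witnesses behind a list-decodable code is due to Dobzinski and Vondr\'ak \cite{DV}, who used it to construct hard submodular functions.

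Let $r$ be a prime and let $\gamma$ generate $\F_r^*$. For $j\ge1$ and $P\in\F_r[Z]$ put
\[
\Omega_j:=\F_r^*\times\F_r^j,\qquad G_j(P):=\big\{\big(a,P(a),P(\gamma a),\dots,P(\gamma^{j-1}a)\big):a\in\F_r^*\big\}\subseteq\Omega_j .
\]
The next lemma is a form of list recovery for folded Reed--Solomon codes. It is due to Guruswami and Rudra \cite{GR}, building on Parvaresh and Vardy \cite{PV}. The Appendix contains the short proof.

\begin{lemma}\label{lem:code}
Let $1\le h\le r-1$ and $0\le b<r-1$ be integers, and let $T\subseteq\Omega_j$ with $|T|<h^{j+1}$. Then fewer than $r^j$ polynomials $P$ of degree at most $b$ satisfy $|G_j(P)\cap T|\ge(jb+1)h$. They can be listed in deterministic time $r^{O(j)}$.
\end{lemma}

We identify an assignment of $b$ Boolean variables with the polynomial of degree less than $b$ whose coefficients are its values.

\begin{theorem}\label{thm:hardA}
Let $\eps,\delta\in(0,1)$ and $k\le n^{1-\delta}$. It is NP-hard to approximate \eqref{eq:M} within $(1-\eps)\sqrt{n/k}$, even on a nominally easy family in which $U$ is a simplex with at most $n$ vertices.
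\end{theorem}
\begin{proof}
It suffices to prove hardness within $(1-2\eps)\sqrt{n/k}$ for rational $\eps<1/2$. Let $\varphi$ be a CNF formula with $b$ variables and length $|\varphi|\ge b$. Let $r$ be the largest prime not exceeding $(n/k)^{1/4}$. We choose $n$ polynomial in $|\varphi|$ such that $r\ge|\varphi|^{20}$ and $r$ exceeds a sufficiently large constant depending on $\eps$. Put
\[
Q=r^2,\qquad q=r(r-1),\qquad s=\lfloor(1-\eps)q\rfloor .
\]
By the prime number theorem, $s>(1-2\eps)\sqrt{n/k}$.

\textbf{Construction.} The coordinates are the tuples $(i,a,z,\sigma)\in[k]\times\F_r^*\times\F_r\times\F_r^2$, padded to dimension $n$ by unused coordinates. A \textit{column} consists of the $Q$ coordinates with the same $(i,a,z)$. Let $U$ be the convex hull of the incidence vectors of the columns, so that $f(y)$ is the largest column sum of $y$. The decoys are the $s$-element subsets of the columns. For each satisfying assignment $P$ and each $i\in[k]$ there is the hidden solution
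\[
x^{P,i}:=\{(i,a,z,\sigma_1+z\sigma_2):\ (a,\sigma_1,\sigma_2)\in G_4(P),\ z\in\F_r\},
\]
where we read $\F_r^4$ as $\F_r^2\times\F_r^2$. It contains one element from each of the $q$ columns with first index $i$. The set $X$ consists of the decoys and the hidden solutions.

\textbf{The gap.} If $P$ satisfies $\varphi$, then all column sums of the average of $x^{P,1},\dots,x^{P,k}$ equal $1/k$. Hence $\opt(k)\le1/k$. If $\varphi$ is unsatisfiable, there are only decoys. In a convex combination of $k$ decoys one has weight at least $1/k$, so $\opt(k)\ge s/k$. An algorithm with factor less than $s$ therefore decides satisfiability.

\textbf{The deterministic problem.} Given $c\ge0$, we find the cost $\beta$ of a cheapest decoy by sorting each column. If $\beta=0$ we are done. Otherwise we list all hidden solutions of cost less than $\beta$ as follows.

Put $\theta=\beta Q/(s(Q-s))$, and let $\tilde c=\min\{c/\theta,1\}$ componentwise. We claim that the mean $\mu(i,a,z)$ of $\tilde c$ on any column is at least $\beta/(s\theta)$. If the $s$-th smallest cost in the column is at least $\theta$, then the mean is at least $(Q-s)/Q=\beta/(s\theta)$. Otherwise the $s$ smallest entries are not truncated, and their mean is already at least $\beta/(s\theta)$.

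Suppose that $c^\top x^{P,i}<\beta$. Then the mean of $\tilde c$ on $x^{P,i}$ is less than $\beta/(q\theta)\le(1-\eps)\beta/(s\theta)$. It therefore lies below every column mean by at least $\eps(Q-s)/Q\ge\eps^2$. Define $\Delta_i:\Omega_4\to[-1,1]$ by
\[
\Delta_i(a,\sigma_1,\sigma_2):=\frac1r\sum_{z\in\F_r}\big(\mu(i,a,z)-\tilde c(i,a,z,\sigma_1+z\sigma_2)\big),
\]
and let $T_i\subseteq\Omega_4$ be the set where $\Delta_i\ge\eps^2/2$. The mean of $\Delta_i$ on $G_4(P)$ is at least $\eps^2$, so
\[
|G_4(P)\cap T_i|\ge\eps^2(r-1)/2 .
\]
For fixed $a$ and uniformly random $(\sigma_1,\sigma_2)$, the points $\sigma_1+z\sigma_2$ are uniform and pairwise independent. Hence $\Delta_i$ has mean $0$ and variance at most $1/(4r)$, and Chebyshev's inequality gives $|T_i|\le r^4/\eps^4$.

With $h=\lceil r^{0.9}\rceil$ and $r$ large, we have $|T_i|<h^5$ and $(4b+1)h\le\eps^2(r-1)/2$. The set $T_i$ can be computed from $c$, and Lemma \ref{lem:code} produces a list which contains $P$. We do this for each $i$, keep the polynomials which are satisfying assignments, and compare their hidden solutions with the cheapest decoy. This solves \eqref{eq:P} exactly in polynomial time.
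\end{proof}

\subsection{An arbitrary number of solutions}
\paragraph*{Approximation guarantee}
For growing $k$ we use a relaxation which takes the number of solutions into account. Let $\lambda$ range over the probability distributions on $X$, and put
\begin{equation}\label{eq:relax}
F:=\min_\lambda\ \max\Big\{f\Big(\sum_{x\in X}\lambda_xx\Big),\ \frac1k\sum_{x\in X}\lambda_xw(x)\Big\}.
\end{equation}

\begin{lemma}\label{lem:relax}
We have $F\le\opt(k)$. An optimal $\lambda$ with support of polynomial size can be computed in oracle-polynomial time.
\end{lemma}
\begin{proof}
The weights given by \eqref{eq:minimax} for an optimal tuple satisfy $\lambda_iw(x^i)\le\lambda_if(x^i)\le\opt(k)$ for each $i\in[k]$. This proves $F\le\opt(k)$.

Problem \eqref{eq:relax} minimizes $\max\{f(y),\omega/k\}$ over the points $(y,\omega)$ of $\conv\{(x,w(x)):x\in X\}+\R^{n+1}_+$. To minimize a non-negative linear function over this polyhedron, try each of the at most $n$ values of $w$, and solve \eqref{eq:P} with prohibitive costs on the coordinates for which $\bar c_j$ exceeds this value. The claim now follows from \cite{GLS}.
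\end{proof}

We fix such a $\lambda$ and write $y=\sum_x\lambda_xx$ and $\omega=\sum_x\lambda_xw(x)$. The rounding below is a weighted version of Maurey's sampling argument \cite{Pisier}.

\begin{theorem}\label{thm:all}
Problem \eqref{eq:M}, with $k\in[n]$ part of the input, can be approximated within $\min\{1+\sqrt n,\ n/k\}$ in oracle-polynomial time.
\end{theorem}
\begin{proof}
The factor $n/k$ is attained by the algorithm of \cite{BK,Kurtz}. In an optimal convex combination $\bar y$ of $n$ solutions, the $k$ largest weights sum to at least $k/n$. Normalizing them gives a point which is at most $(n/k)\bar y$ componentwise.

For the other factor, draw $x^1,\dots,x^k$ independently, choosing $x$ with probability $\lambda_xw(x)/\omega$. Put
\[
\mu(x):=\frac{\omega}{k\,w(x)}\le\frac F{w(x)},\qquad z:=\sum_{i\in[k]}\mu(x^i)x^i,\qquad\Lambda:=\sum_{i\in[k]}\mu(x^i).
\]
Then $\E z=y$, $\E\Lambda=1$ and $\operatorname{Var}z_j\le\sum_{x\ni j}\lambda_x\mu(x)\le Fy_j/\bar c_j$. If $y_j=0$ then $z_j=0$, and otherwise
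\[
z_j-y_j\le\frac{\sqrt n}2y_j+\frac{(z_j-y_j)^2}{2\sqrt n\,y_j}.
\]
It follows that
\[
f(z)\le H:=\Big(1+\frac{\sqrt n}2\Big)F+\frac1{2\sqrt n}\sum_{j:\,y_j>0}\frac{\bar c_j(z_j-y_j)^2}{y_j},\qquad\text{and}\qquad \E H\le(1+\sqrt n)F .
\]
Thus $H-(1+\sqrt n)F\Lambda$ has non-positive expectation. It is a quadratic function of sums of independent variables, so its conditional expectations can be computed in polynomial time. Fixing $x^1,\dots,x^k$ one at a time, we find an outcome with $f(z/\Lambda)\le(1+\sqrt n)F$. Since $z/\Lambda\in\conv(x^1,\dots,x^k)$, the result follows from \eqref{eq:minimax} and Lemma \ref{lem:relax}.
\end{proof}

If $U$ has few vertices, the order $\sqrt{n/k}$ remains achievable for growing $k$.

\begin{proposition}\label{prop:vertices}
If $U=\conv(c^1,\dots,c^t)$ is given by these scenarios, then \eqref{eq:M} can be approximated in oracle-polynomial time within
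\[
2\sqrt{n/k}\cdot\frac{1+\ln t}{\ln(1+\sqrt{n/k})}.
\]
For $t=n^{O(1)}$ and $k\le n^{1-\delta}$ this is $O(\sqrt{n/k})$.
\end{proposition}
\begin{proof}
For $x$ in the support of $\lambda$, the Cauchy--Schwarz inequality gives $f(x)^2\le Fw(x)\sum_{j\in x}1/y_j$. A second application gives $\sum_x\lambda_xf(x)\le F\sqrt{nk}$. So the event $f(x)\le M:=2F\sqrt{nk}$ has probability at least $1/2$ under $\lambda$. Draw $x^1,\dots,x^k$ independently from $\lambda$ conditioned on this event.

The variables $\xi_{li}=(c^l)^\top x^i/M$ lie in $[0,1]$, and $\sum_i\E\xi_{li}\le2kF/M=\sqrt{k/n}$ for every $l$. With $\theta=1+\sqrt{n/k}$ we obtain
\[
\E\sum_{l\in[t]}\prod_{i\in[k]}\big(1+(\theta-1)\xi_{li}\big)\le et .
\]
By conditional expectations we find an outcome for which the sum is at most $et$. Since $\theta^\xi\le1+(\theta-1)\xi$ on $[0,1]$, this outcome has $\sum_i\xi_{li}\le\ln(et)/\ln\theta$ for all $l$. The average of the $x^i$ then has worst-case cost at most $(M/k)\ln(et)/\ln\theta$.
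\end{proof}

\paragraph*{Complexity}
For general polytopes, the order $\sqrt{n/k}$ is out of reach once $k$ is a power of $n$. This already happens for one unit budget on each of several disjoint groups of coordinates. The proof uses Lemma \ref{lem:code} twice: first to decode hidden solutions, and then, in the manner of \cite{GUV}, as an expansion property of the decoys.

\begin{theorem}\label{thm:hardB}
Let $\eps\in(0,1/2)$ and $k\le n^{1-\eps}$. It is NP-hard to approximate \eqref{eq:M} within $n^{-\eps}\min\{\sqrt n,n/k\}$, even on a nominally easy family in which $U$ is a product of simplices.
\end{theorem}
\begin{proof}
\textbf{Parameters.} Fix an integer $\ell>8/\eps$, and let $r$ be a prime in $[n^{1/\ell},2n^{1/\ell}]$. Given a formula $\varphi$ with $b\le|\varphi|$ variables, choose $n$ polynomial in $|\varphi|$ such that $|\varphi|\le r^{1/(8\ell^2)}$ and $r$ is sufficiently large. Then $\rho:=\min\{\sqrt n,n/k\}\ge n^\eps\ge r^7$.

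Let $m$ be the largest integer with $r^{m+1}\le\rho$, so that $7\le m+1\le\ell$. Let $j$ be the smallest integer in $[m]$ with $r^j\ge k$, or $j=m$ if there is none. Put $B=r^{m-j}$. Then
\begin{equation}\label{eq:B}
kB\le n/\rho\qquad\text{and}\qquad B\min\{k,r^j\}\ge r^{m-1}.
\end{equation}
The first inequality holds because either $B=1$ or $kB\le r^m\le\sqrt n$. The second holds because $k\ge r^{j-1}$. Finally, put
\[
s=\lceil r^{1-1/(2\ell)}\rceil,\qquad h_1=\lceil r^{1-1/(4\ell^2)}\rceil,\qquad h_2=\lceil r^{1-1/\ell}\rceil .
\]
For large $r$ and all $i\in[m]$ these numbers satisfy
\begin{equation}\label{eq:par}
sr^m<h_1^{m+1},\qquad(mb+1)h_1\le r-s,\qquad(2\ell i+1)h_2\le s-2,\qquad h_2^{i+1}\ge r^i .
\end{equation}

\textbf{Construction.} The coordinates are the pairs $(\sigma,v)$ of a \textit{label} $\sigma\in\Omega_m$ and a \textit{layer} $v\in[kB]$. By \eqref{eq:B} there are at most $n$ of them, and we pad with unused coordinates of cost zero. Let
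\[
U=\Big\{c\ge0:\ \sum_vc_{\sigma,v}\le1\text{ for all }\sigma\Big\},\qquad\text{so that}\qquad f(y)=\sum_\sigma\max_vy_{\sigma,v}.
\]
Split the layers into $k$ groups $V_1,\dots,V_k$ of size $B$. The hidden solutions are the sets $G_m(P)\times V_i$, where $P$ satisfies $\varphi$ and $i\in[k]$.

There are at most $r^\ell$ layers, so we can assign to them distinct polynomials $H_v$ of degree less than $\ell$. Let $\mathcal P_v=\{Z^jH_v+R:\deg R<j\}$. These families are disjoint, and their members have degree less than $2\ell$. By interpolation at $a,\gamma a,\dots,\gamma^{j-1}a$, the $r^j$ sets $G_j(P)$ with $P\in\mathcal P_v$ partition $\Omega_j$.

Let $\pi:\Omega_m\to\Omega_j$ be the projection which drops the last $m-j$ entries. Its fibers have size $B$. The \textit{block} of $P\in\mathcal P_v$ is $\pi^{-1}(G_j(P))\times\{v\}$. Each layer is partitioned into $r^j$ blocks of size $(r-1)B$. The decoys are the $sB$-element subsets of the blocks. Again $X$ consists of the decoys and the hidden solutions.

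\textbf{The deterministic problem.} Let $\beta$ be the cost of a cheapest decoy; as before we may assume $\beta>0$. Call a coordinate \textit{cheap} if it costs less than $\beta/(sB)$. Each block has fewer than $sB$ cheap coordinates. Hence the set $T_v$ of labels which are cheap in layer $v$ has size less than $sr^m$.

A hidden solution $G_m(P)\times V_i$ of cost less than $\beta$ has fewer than $sB$ coordinates which are not cheap. So $|G_m(P)\cap T_v|\ge r-s$ for some $v\in V_i$. By \eqref{eq:par}, Lemma \ref{lem:code} with $h=h_1$ recovers $P$ from $T_v$. Trying all layers solves \eqref{eq:P} in polynomial time.

\textbf{The gap.} If $P$ satisfies $\varphi$, the average of its $k$ hidden solutions shows that $\opt(k)<r/k$.

Now let $\varphi$ be unsatisfiable, and let $y$ be a convex combination of $k$ decoys. Let $\lambda_P$ be the total weight of the decoys in the block of $P$. For $\tau>0$ put
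\[
N(\tau)=|\{P:\lambda_P\ge\tau\}|,\qquad T(\tau)=\{\sigma\in\Omega_m:\ \max_vy_{\sigma,v}\ge\tau/r\}.
\]
Then $N(\tau)\le k$ and $\int_0^\infty N(\tau)\,d\tau=1$. Let $T'(\tau)\subseteq\Omega_j$ consist of the points whose fiber contains at least $B/r$ labels of $T(\tau)$.

Suppose that $\lambda_P\ge\tau$. On the block of $P$, the entries of $y$ are at most $\lambda_P$ and sum to $sB\lambda_P$. The entries with labels outside $T(\tau)$ contribute at most $rB\cdot\tau/r\le B\lambda_P$. So at least $(s-1)B$ labels of the block lie in $T(\tau)$. At most $B$ of them lie over points outside $T'(\tau)$. Therefore
\[
|G_j(P)\cap T'(\tau)|\ge s-2 .
\]
Assume $N(\tau)\ge1$, and let $i\in\{0,\dots,j\}$ be maximal with $r^i\le N(\tau)$. We claim that $|T'(\tau)|\ge r^i$. This is clear for $i=0$. For $i\ge1$, the projection of $T'(\tau)$ to $\Omega_i$ meets $G_i(P)$ in at least $s-2$ points, for at least $r^i$ polynomials $P$ of degree at most $2\ell$. By Lemma \ref{lem:code} and \eqref{eq:par}, this projection has at least $h_2^{i+1}\ge r^i$ elements, which proves the claim. Consequently,
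\[
|T(\tau)|\ge\frac Br\,|T'(\tau)|\ge\frac B{r^2}\min\{N(\tau),r^j\}\ge\frac{B\min\{k,r^j\}}{r^2k}\,N(\tau).
\]
Integrating and using \eqref{eq:B}, we get
\[
f(y)=\frac1r\int_0^\infty|T(\tau)|\,d\tau\ge\frac{r^{m-4}}k .
\]
The optimal values in the two cases thus differ by a factor of more than $r^{m-5}>\rho/r^7\ge n^{-\eps}\rho$.
\end{proof}

If $U$ is accessible only through its oracle, the loss $n^\eps$ can be reduced to $O(\sqrt{\log n})$, even for the selection problem. The following proof adapts the planted-set argument of Svitkina and Fleischer \cite{SF}.

\begin{proposition}\label{prop:oracle}
Fix $C\in\N$. For all large $n$ and all $k\in[n]$, an algorithm for \eqref{eq:M} which calls the oracle of $U$ at most $n^C$ times has factor $\Omega(\min\{\sqrt{n/\log n},\,n/k\})$. This holds even if $X$ consists of all subsets of a given size.
\end{proposition}
\begin{proof}
Let $p$ be the smallest multiple of $k$ with $p\ge\sqrt{n\log n}$, so that $p\le\max\{k,2\sqrt{n\log n}\}\le n$. Let $X$ consist of all sets of size $p/k$. Put $\beta=\lceil(C+6)p^2/n\rceil$, and for a uniformly random $p$-element set $R$ let
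\[
U_0=\{c\in[0,1]^n:\1^\top c\le p\},\qquad U_R=\{c\in U_0:c(R)\le\beta\}.
\]
Fix an oracle for $U_0$ which returns vertices. Let the oracle for $U_R$ return the same vertex whenever it lies in $U_R$.

Run the algorithm on $U_0$. The oracle answers, and the union of the $k$ returned solutions, are at most $n^C+1$ binary vectors with at most $p$ ones each. By the Chernoff bound for the hypergeometric distribution, each of them lies outside $U_R$ with probability at most $2^{-\beta}\le n^{-C-6}$. So for some $R$ all of them lie in $U_R$. On this instance the algorithm returns the same solutions, and their value is $p/k$. Splitting $R$ into $k$ equal parts shows that $\opt(k)\le\beta/k$. The factor is therefore at least $p/\beta\ge n/((C+7)p)$.
\end{proof}

\section{Approximation thresholds for $k$-adaptability problems}\label{sec:adapt}
We now add first-stage decisions and ask the corresponding questions.
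\begin{enumerate}[RQ1.]
\item Which factor for \eqref{eq:A} can be obtained from a solver for \eqref{eq:P2}?
\item Does the best possible factor improve with $k$, as it does without a first stage?
\end{enumerate}

\paragraph*{Approximation guarantee}
Algorithm \ref{alg:adapt} solves $O(\eps^{-1}n\log n)$ deterministic problems. Like the algorithm of Bertsimas and Sim for budgeted uncertainty \cite{BS}, it enumerates a cost threshold.

\begin{algorithm}[ht]
\caption{Approximation algorithm for \eqref{eq:A}}\label{alg:adapt}
\textbf{Input:} oracles for $U$ and \eqref{eq:P2}, rational $\eps\in(0,1]$.
\begin{algorithmic}[1]
\State Compute $\hat c$ by Lemma \ref{lem:scenario}.
\For{$W\in\{0,\bar c_1,\dots,\bar c_n\}$ and each integer power $\theta$ of $1+\eps$ in $[1/2,2n]$}
\State Solve \eqref{eq:P2} with $c_j=\theta\hat c_j$ if $\bar c_j\le W$, and $c_j=\bar c_j$ otherwise.
\EndFor
\State \textbf{Return:} the computed pair $(x,y)$ which minimizes $d^\top x+f(y)$, with $y^1=\dots=y^k=y$.
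\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
For every $k\in[n]$ and $\eps>0$, Problem \eqref{eq:A} can be approximated within $(1+\eps)\sqrt{nk}$ in time oracle-polynomial in the input and $1/\eps$.
\end{theorem}
\begin{proof}
Consider one iteration of Algorithm \ref{alg:adapt} and any binary vector $y$. Let $y'$ be the part of $y$ on the coordinates with $\bar c_j\le W$. By subadditivity and Lemma \ref{lem:scenario},
\begin{equation}\label{eq:linear}
f(y)\le\sqrt{n_\eps W\hat c^\top y'}+\sum_{j\in y\setminus y'}\bar c_j\le c^\top y+\frac{n_\eps W}{4\theta}.
\end{equation}
Take an optimal solution of \eqref{eq:A} with first-stage decision $x^*$, and write $\adapt(k)=d^\top x^*+F$. By Lemma \ref{lem:one}, one of its policies $y^*$ satisfies $w(y^*)\,\hat c^\top y^*\le kF^2$. For $W=w(y^*)$, inequality \eqref{eq:linear} shows that the pair $(x,y)$ returned by the oracle satisfies
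\[
d^\top x+f(y)\le d^\top x^*+\theta\,\hat c^\top y^*+\frac{n_\eps W}{4\theta}.
\]
If $y^*=0$, the right-hand side is $d^\top x^*$ and we are done. Otherwise $W/n_\eps\le\hat c^\top y^*\le nW$, because \eqref{eq:fair} implies $\hat c_j\ge\bar c_j/n_\eps$. Hence $\theta^*:=\frac12\sqrt{n_\eps W/\hat c^\top y^*}$ lies in $[1/2,n]$, and the algorithm tries some $\theta\in[\theta^*,(1+\eps)\theta^*]$. For this $\theta$,
\[
d^\top x+f(y)\le d^\top x^*+(1+\eps)\sqrt{n_\eps W\hat c^\top y^*}\le d^\top x^*+(1+\eps)^{3/2}\sqrt{nk}\,F .
\]
Rescaling $\eps$ proves the theorem.
\end{proof}

\paragraph*{Complexity}
Algorithm \ref{alg:adapt} returns only one distinct policy. On a given instance its output may be improved by applying the algorithms of Section \ref{sec:mmm} to $Y(x)$. The next theorem shows that neither this nor any other polynomial method improves the leading term of its guarantee, unless $\mathrm P=\mathrm{NP}$.

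\begin{theorem}\label{thm:hardadapt}
Let $\eps,\delta\in(0,1)$ and $k\le n^{1-\delta}$. It is NP-hard to approximate \eqref{eq:A} within $(1-\eps)\sqrt{nk}$, even on a nominally easy family with $X\subseteq\{0,1\}^n$, $d=0$ and a simplex $U$.
\end{theorem}
\begin{proof}
We use the coordinates, the set $U$, the decoys and the sets $x^{P,i}$ from the proof of Theorem \ref{thm:hardA}. Each decoy $D$ is a first-stage decision with $Y(D)=\{D\}$. For each satisfying assignment $P$, the union $x^P=\bigcup_ix^{P,i}$ is a first-stage decision with $Y(x^P)=\{x^{P,1},\dots,x^{P,k}\}$. There are no other first-stage decisions.

If $\varphi$ is satisfiable, then $\adapt(k)\le1/k$. Otherwise every first-stage decision has a single policy, and $\adapt(k)=s$. The ratio of these values is at least $ks>(1-2\eps)\sqrt{nk}$, which suffices after rescaling $\eps$.

Problem \eqref{eq:P2} is polynomially solvable, even for arbitrary first-stage costs $d\ge0$. A pair $(D,D)$ costs $(d+c)^\top D$, and a pair $(x^P,x^{P,i})$ costs at least $(d+c)^\top x^{P,i}$. So if the latter pair beats all decoys, then $x^{P,i}$ is cheaper than all decoys under the costs $d+c$. The procedure in the proof of Theorem \ref{thm:hardA} lists all such $(P,i)$.
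\end{proof}

\begin{remark}
For every $k\in[n]$, any factor below $k$ is NP-hard by a simpler construction. Let $U=\conv(e_1,\dots,e_n)$ and $d=0$. Take the first-stage decisions $(e_j,0)$ with the single policy $e_j$, and for each satisfying assignment $a$ the decision $(\1,a)$ with the policies $e_1,\dots,e_n$. Under non-negative costs, a decision of the first type is always optimal for \eqref{eq:P2}. On the other hand, $\adapt(k)$ equals $1/k$ if the formula is satisfiable and $1$ otherwise. Together with Theorem \ref{thm:adapt} for $k=n$, this shows that the threshold of the two-stage robust problem is $n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
A solver for the deterministic problem yields the factor $\sqrt{n/k}$ for min-max-min robust optimization with fixed $k$, and the factor $\sqrt{nk}$ for $k$-adaptability with $k\le n^{1-\delta}$. Both factors hold, and are best possible, up to $1\pm\eps$. For growing $k$, the best factor for the min-max-min problem is $\min\{\sqrt n,n/k\}$ up to $n^\eps$. These results answer the question of \cite{Kurtz} about intermediate $k$ in terms of worst-case approximability. They confirm that the min-max-min problem becomes easier with more solutions, and they show that the opposite happens once the policies must share a first-stage decision.

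The results have limitations. The running time of Algorithm \ref{alg:fixed} is a polynomial of very large degree, so its role is to identify the threshold. The feasible sets in the NP-hardness proofs are built for the purpose, and their uncertainty sets allow zero costs. The lower bounds therefore do not exclude better factors for a particular problem such as shortest paths, or for costs within a bounded ratio.

Two questions remain open. For growing $k$ below $\sqrt{n\log n}$, a gap of at most $O(\sqrt{\log n})$ separates Theorem \ref{thm:all} from Proposition \ref{prop:oracle}. We also do not know the thresholds for ellipsoidal uncertainty, to which our hard instances do not apply.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:scenario}}
\begin{proof}
For each $j$ take a scenario which maximizes $c_j$, and let $\hat c$ be the average of these $n$ scenarios. Then $\hat c_j\ge\bar c_j/n$, so $\sum_j\ln\hat c_j$ is within $n\ln n$ of its maximum over $U$.

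One oracle call either confirms \eqref{eq:fair} or finds a vertex $c$ which violates it. In the second case we replace $\hat c$ by $(\hat c+\alpha c)/(1+\alpha)$, where $\alpha=\eps/(4n)$. This increases $\sum_j\ln\hat c_j$ by
\[
\sum_j\ln\Big(1+\alpha\frac{c_j}{\hat c_j}\Big)-n\ln(1+\alpha)\ \ge\ \ln(1+\alpha n_\eps)-\alpha n\ \ge\ \frac{\eps^2}4-\frac{(\alpha n_\eps)^2}2\ \ge\ \frac{\eps^2}8 .
\]
Hence \eqref{eq:fair} holds after at most $8\eps^{-2}n\ln n$ updates. Finally, for binary $x$ and $c\in U$ the Cauchy--Schwarz inequality gives
\[
(c^\top x)^2\le\Big(\sum_{j\in x}\frac{c_j}{\hat c_j}\Big)\Big(\sum_{j\in x}c_j\hat c_j\Big)\le n_\eps\,w(x)\,\hat c^\top x .\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:code}}
\begin{proof}
We follow \cite{GR}. Since $|T|<h^{j+1}$, linear algebra yields a non-zero polynomial $A(Z,Z_1,\dots,Z_j)$ over $\F_r$ which has degree less than $h$ in each variable and vanishes on $T$. Let $P$ be as in the lemma. The univariate polynomial $A(Z,P(Z),P(\gamma Z),\dots,P(\gamma^{j-1}Z))$ has degree less than $(jb+1)h$ and at least $(jb+1)h$ roots, so it is zero.

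The polynomial $E=Z^{r-1}-\gamma$ is irreducible, because any root $\zeta$ satisfies $\zeta^r=\gamma\zeta$ and thus has $r-1$ distinct conjugates. In the field $L=\F_r[Z]/(E)$ we have $P(\gamma^iZ)=P(Z)^{r^i}$. Therefore $P$, viewed as an element of $L$, is a root of
\[
A^*(V):=A\big(Z,V,V^r,\dots,V^{r^{j-1}}\big)\in L[V].
\]
Since $h\le r-1$, distinct monomials in $Z_1,\dots,Z_j$ become distinct powers of $V$, and no non-zero coefficient is divisible by $E$. So $A^*$ is non-zero and has degree less than $r^j$. Distinct polynomials of degree at most $b<r-1$ are distinct elements of $L$, which proves the bound on their number.

The field $L$ has characteristic $r$ and degree $r-1$ over $\F_r$. Berlekamp's algorithm \cite{Berlekamp} therefore finds all roots of $A^*$ in deterministic time polynomial in $r$ and $\deg A^*$. We keep those which have the required degree and agreement with $T$.
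\end{proof}

\end{document}
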